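\documentclass[final]{siamltex}
\usepackage{amsmath,amsfonts,amssymb,bm}
\allowdisplaybreaks
\newtheorem{remark}{Remark}[section]
\newcommand{\e}{{\rm e}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\ba}{{\bm\alpha}}
\newcommand{\bb}{{\bm\beta}}
\newcommand{\bx}{{\bm x}}

\title{A Sharp P\'eclet Law for the Separation Rank of Advection-Diffusion Solutions That Hide the Diffusivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In one dimension, a solution of the advection-diffusion equation determines the velocity and the diffusivity unless it is locally a sum of two separable functions. We ask how many separable terms a solution can have in $d$ dimensions and still fail to determine the diffusivity. The answer is of order $P^{d-1}$, where $P$ is a P\'eclet number. We first prove the upper bound, for all $C^1$ coefficients and all initial data, under periodic or Dirichlet boundary conditions and with observations on any ball. The bound is stable: the least-squares residual of a model with a wrong diffusivity controls the distance of the solution from a fixed space of dimension $O(P^{d-1})$. We then construct, for every $d\ge2$, solutions that attain this order and are consistent on a fixed cube with every constant diffusivity.
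\end{abstract}

\section{Introduction}\label{sec:intro}

Methods that learn a partial differential equation from an observed solution presuppose that the solution determines the equation. For parabolic equations with variable coefficients, this question goes back at least to \cite{KN}. Uniqueness can be obtained from several suitably chosen solutions or densities \cite{BU,BY}, or, for the drift when the diffusion is known, from a rank condition on the observed densities \cite{NM}. The information carried by one trajectory, including the approximate dimension of the span of its snapshots, is studied in \cite{HZZ}. Recently, Yu and Li \cite{YL} proved that one trajectory on $\mathbb R^d$ determines a sufficiently smooth drift and diffusion matrix for a comeager set of initial densities. Results of this kind show that good data exist or are typical. They do not say how complicated the exceptional solutions can be.

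In one dimension, Chen, Wu and Xiu \cite{CWX} do give such a description. They show that a solution of the linear advection-diffusion equation which does not determine the velocity and the diffusivity is \emph{weakly separable} on some interval, that is, of the form $f_1(t)g_1(x)+f_2(t)g_2(x)$. Their proof integrates an ordinary differential equation in $x$, and the number two is the dimension of its solution space. They leave the multi-dimensional case open. There the ordinary differential equation becomes an elliptic equation, whose solution space is infinite dimensional. We ask whether anything takes the place of the number two.

The contributions of this paper are as follows. Suppose that a solution with periodic or Dirichlet boundary conditions also satisfies, on some ball, an equation with a different diffusivity. We prove that it is a sum of at most $CP^{d-1}$ separable functions on the whole domain. Here $P$ measures advection against diffusion, both for the true equation and for the difference of the two equations. This follows from a stability estimate in terms of the space-time $L^2$ residual, on which the algorithms of \cite{CWX} are based (Theorem~\ref{thm:upper}). In particular, every solution of infinite separation rank determines the diffusivity, with no genericity assumption on the data or on the coefficients (Theorem~\ref{thm:unique}). We then show that a single solution can attain the order $P^{d-1}$, in every dimension (Theorem~\ref{thm:lower}). To our knowledge neither bound was known for $d\ge2$.

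The starting point is that a common solution of two equations with different scalar diffusivities satisfies an elliptic equation, obtained by eliminating $u_t$, and also a transport equation, obtained by eliminating $\Delta u$. The transport equation can be run backward in time. We combine this with several known techniques. These are the Carleman method of \cite{FI}, with the drift in the principal part as in the vanishing viscosity estimates of \cite{CG,GL}; an $L^2$ form of Haar's cone argument for first-order equations; and the use of thin shells to count solutions of controlled growth \cite{CM,Li,LW}. The lower bound uses Abel's inversion of the action integral \cite[\S12]{LL} and the resonant perturbations familiar from inverse spectral theory \cite{PT}.

Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:analysis} proves the upper bound and uniqueness, and Section~\ref{sec:methods} proves the lower bound. Section~\ref{sec:examples} gives two explicit examples.

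\section{Problem Setup}\label{sec:setup}

Let $D$ be a flat torus of dimension $d\ge1$, or a bounded connected open subset of $\mathbb R^d$ with smooth boundary. For a pair $\Gamma=(\ba,\kappa)$ of functions of $\bx$, consider
\begin{equation}\label{eq:pde}
\cL(u;\Gamma):=u_t+\nabla\cdot(\ba u)-\nabla\cdot(\kappa\nabla u)=0
\quad\text{in }(0,\infty)\times D,
\end{equation}
with $u=0$ on $\partial D$ if there is a boundary. We assume
\[
\ba,\kappa\in C^1(\overline D),\qquad \kappa\ge\Lambda^{-1},\qquad \|\kappa\|_{C^1}\le\Lambda .
\]
We write $\|\cdot\|_\Omega$ for the norm of $L^2(\Omega)$. A \emph{solution} is a real solution of \eqref{eq:pde} with $u(0)\in L^2(D)$. Solutions are given by an analytic semigroup, so $t\mapsto u(t)\in H^2(D)$ is real analytic for $t>0$. By elliptic regularity, $u$ is $C^1$ in $(0,\infty)\times D$. We call $u$ \emph{regular} if $u\in C^1([0,\infty);H^2(D))$. Every translate $u(t_0+\cdot)$ with $t_0>0$ is regular.

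\begin{definition}
Let $I$ be an open time interval and $\Omega\subseteq D$ an open set. The separation rank of $u$ on $I\times\Omega$ is the least $r\le\infty$ such that $u=\sum_{j=1}^rf_j(t)g_j(\bx)$ there. Equivalently, it is the dimension of ${\rm span}\{u(t)|_\Omega:t\in I\}$. We write ${\rm rank}\,u$ for the rank on $(0,\infty)\times D$. A pair $\widetilde\Gamma\in C^1(\Omega)$ fits $u$ on $I\times\Omega$ if $\cL(u;\widetilde\Gamma)=0$ there.
\end{definition}

Weak separability is rank at most two. A fitting pair need only be defined where the data are taken.

Fix a ball $B$ with $\overline B\subset D$, and a pair $\widetilde\Gamma=(\ba+\bb,\kappa+\xi)\in C^1(\overline B)$ whose diffusivity is wrong on $\overline B$:
\[
\delta:=\min_{\overline B}|\xi|>0 .
\]
The \emph{P\'eclet number} of the problem is
\begin{equation}\label{eq:P}
P:=\max\Big\{1,\ \|\ba\|_{C^1(\overline D)},\
\delta^{-1}\big(\|\bb\|_{C^1(\overline B)}+\|\nabla\xi\|_{L^\infty(B)}\big)\Big\}.
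\end{equation}
For two fixed diffusivities, $P$ is comparable to one plus the $C^1$ norms of the two velocities.

\section{Uniqueness Analysis}\label{sec:analysis}

In this section, constants depend only on $D$, $B$ and $\Lambda$ unless we say otherwise. Since $P\ge1$, constants and powers of $P$ can be absorbed into $\e^{CP}$. Let $\varrho(\bx)$ be the distance to the center of $B$, normalized to equal $8$ on $\partial B$, and set $B_s=\{\varrho<s\}$. Define
\[
\cM w:=\xi^{-1}\nabla\cdot(\xi\nabla w-\bb w)
=\Delta w+\frac{\nabla\xi-\bb}{\xi}\cdot\nabla w-\frac{\nabla\cdot\bb}{\xi}\,w .
\]
The lower order coefficients of $\cM$ are bounded by $CP$, and every solution satisfies
\begin{equation}\label{eq:res}
\cL(u;\widetilde\Gamma)=-\xi\,\cM u\quad\text{in }B.
\end{equation}
Multiplying \eqref{eq:pde} by $u$ gives
\begin{equation}\label{eq:energy}
\|u(t)\|_D\le \e^{CP(t-t')}\|u(t')\|_D,\qquad t\ge t'.
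\end{equation}
Let $0\le\zeta\le1$ be Lipschitz and compactly supported in $B$, with $|\nabla\zeta|\le CP$. Multiplying $\cM w$ by $\zeta^2w$ gives the Caccioppoli inequality
\begin{equation}\label{eq:cacc}
\int\zeta^2|\nabla w|^2\le CP^2\int_{\{\zeta>0\}}w^2+\|\cM w\|_B^2,\qquad w\in H^2(B).
\end{equation}

\subsection{The parabolic equation}

We need an observability inequality whose exponent is linear in $P$. We include the Carleman computation to show that $C^1$ coefficients suffice.

\begin{lemma}\label{lem:obs}
Let $0<c_0\le1$ and $\tau=c_0/P$. Every regular solution satisfies
\[
\|u(\tau)\|_D^2\le \e^{CP}\int_0^\tau\|u(t)\|_{H^1(B_1)}^2\,dt,
\]
where $C$ also depends on $c_0$.
\end{lemma}

\begin{proof}
Choose $0\le\psi\in C^2(\overline D)$ with $g:=|\nabla\psi|^2>0$ on $\overline D\setminus B_1$ and with outer normal derivative $\partial_n\psi<0$ on $\partial D$. For a domain, this is \cite[Lemma~1.1]{FI}. On a torus, move the critical points of a Morse function into $B_1$ by a diffeomorphism. For parameters $\mu,s\ge1$ set
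\[
\varphi=\e^{\mu\psi},\quad
\theta=\frac{sP\tau^2}{t(\tau-t)},\quad
\Phi=\theta\,(\varphi-2\max\varphi),\quad
\sigma=\mu\theta\varphi,\quad v=\e^\Phi u .
\]
Then $\nabla\Phi=\sigma\nabla\psi$, $\nabla\sigma=\mu\sigma\nabla\psi$, and
\begin{equation}\label{eq:theta}
1\le P\le\theta/s\le\sigma,\qquad |\theta'|\le C\theta^2/s,\qquad|\theta''|\le C\theta^3/s .
\end{equation}
Until $\mu$ and $s$ are fixed, $C$ and $O$ are independent of both, while $C_\mu$ and $O_\mu$ may depend on $\mu$.

Equation \eqref{eq:pde} becomes $v_t+Y\cdot\nabla v+pv=Sv$, where
\begin{gather*}
Y=2\kappa\nabla\Phi+\ba,\qquad p=\nabla\cdot(\kappa\nabla\Phi+\ba),\\
Sv=\nabla\cdot(\kappa\nabla v)+Qv,\qquad Q=\kappa\sigma^2g+\ba\cdot\nabla\Phi+\Phi_t .
\end{gather*}
Put $m=2\mu\kappa\sigma g$. Pointwise,
\[
Sv\,(v_t+Y\cdot\nabla v+mv)=(Sv)^2+(m-p)v\,Sv\ge-\tfrac14(m-p)^2v^2 .
\]
Integrate this over $(0,\tau)\times D$ and integrate by parts. Since $v$ vanishes on $\partial D$ and decays rapidly at $t=0,\tau$, we obtain
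\begin{equation}\label{eq:ibp}
\iint\big(H+\kappa v\nabla m\cdot\nabla v+Zv^2\big)
\le\frac12\int_0^\tau\!\!\int_{\partial D}\kappa\,(Y\cdot\bm n)\,|\partial_nv|^2,
\end{equation}
where
\begin{align*}
H&=\kappa\sum_{i,j}\partial_iY_j\,\partial_iv\,\partial_jv
+\big(\kappa m-\tfrac12\nabla\cdot(\kappa Y)\big)|\nabla v|^2,\\
Z&=\tfrac12Q_t+\tfrac12\nabla\cdot(QY)-mQ-\tfrac14(m-p)^2 .
\end{align*}
Only first derivatives of $\ba$ and $\kappa$ occur here.

By \eqref{eq:theta}, $\partial_iY_j=2\mu\kappa\sigma\,\partial_i\psi\,\partial_j\psi+O(\sigma)$ and $\frac12\nabla\cdot(\kappa Y)=\mu\kappa^2\sigma g+O(\sigma)$. Hence
\[
H\ge(\mu\kappa^2g-C)\,\sigma|\nabla v|^2 .
\]
The function $Q-\kappa\sigma^2g$ and its gradient are $O_\mu(\theta^2/s)$, while $Q_t$ and $(m-p)^2$ are $O_\mu(\theta^3/s)$. Therefore
\[
Z=\nabla\cdot(\kappa^2\sigma^3g\nabla\psi)-2\mu\kappa^2\sigma^3g^2+O_\mu(\theta^3/s)
\ge(\mu\kappa^2g^2-C-C_\mu/s)\,\sigma^3 .
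\]
Also $|\kappa v\nabla m\cdot\nabla v|\le\sigma|\nabla v|^2+C_\mu s^{-1}\sigma^3v^2$. On $\partial D$ we have $Y\cdot\bm n=2\kappa\sigma\partial_n\psi+\ba\cdot\bm n\le0$ once $s$ is large. We fix $\mu$ large and then $s$ large, both independent of $P$. As $g$ is bounded below outside $B_1$, \eqref{eq:ibp} yields
\[
\int_0^\tau\!\!\int_D\sigma^3v^2
\le C\int_0^\tau\!\!\int_{B_1}\big(\sigma|\nabla v|^2+\sigma^3v^2\big)
\le C\int_0^\tau\|u\|^2_{H^1(B_1)} .
\]
The last step uses $\theta^3\e^{2\Phi}\le\theta^3\e^{-2\theta}\le C$. For $\tau/4\le t\le3\tau/4$ we have $\Phi\ge-CP$. By \eqref{eq:energy}, the left side is thus at least $\e^{-CP}\|u(\tau)\|_D^2$.
\end{proof}

\subsection{The transport equation}

For general solutions, the right side in Lemma~\ref{lem:obs} cannot be replaced by a single snapshot. It can be when $\cM u$ is small, because information then travels through $B$ at speed $O(P)$.

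\begin{lemma}\label{lem:cone}
There is $c_0\in(0,1/2]$ such that, with $\tau=c_0/P$, every regular solution satisfies
\[
\|u(\tau)\|_D\le \e^{CP}\big(\|u(\tau)\|_{B_4}+\|\cM u\|_{(0,\tau)\times B}\big).
\]
\end{lemma}

\begin{proof}
Expressing $\Delta u$ in \eqref{eq:pde} through $\cM u$ gives
\[
|u_t|\le C\big(P|\nabla u|+P|u|+|\cM u|\big)\quad\text{in }B .
\]
For $0\le t\le\tau$ let
\[
\zeta=\min\{1,\,P(3+t/\tau-\varrho)_+\},\qquad E(t)=\int\zeta u^2 .
\]
Then $\zeta=1$ on $B_2$, $\zeta=0$ outside $B_4$, and $|\nabla\zeta|\le CP$. On $\{\zeta>0\}$ we use $2P\zeta|u||\nabla u|\le\zeta^2|\nabla u|^2+P^2u^2$. With \eqref{eq:cacc} this gives
\[
\Big|2\int\zeta uu_t\Big|\le C_1P^2\int_{\{\zeta>0\}}u^2+C_1\|\cM u\|_B^2,
\]
where $C_1\ge2$ does not depend on $c_0$. Take $c_0=1/C_1$. Then $\zeta_t=C_1P^2$ on $\{0<\zeta<1\}$ and $\zeta_t=0$ almost everywhere else. It follows that
\[
E'\ge-C_1P^2\int_{\{\zeta=1\}}u^2-C_1\|\cM u\|_B^2\ge-C_1P^2E-C_1\|\cM u\|_B^2 .
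\]
Since $C_1P^2\tau=P$, Gronwall's inequality gives
\[
\|u(t)\|_{B_2}^2\le \e^{P}\big(\|u(\tau)\|_{B_4}^2+C_1\|\cM u\|^2_{(0,\tau)\times B}\big),\qquad0\le t\le\tau .
\]
By \eqref{eq:cacc}, $\|u(t)\|^2_{H^1(B_1)}\le CP^2\|u(t)\|_{B_2}^2+\|\cM u(t)\|_B^2$. Now apply Lemma~\ref{lem:obs}.
\end{proof}

\subsection{The elliptic equation}

We next count approximate solutions of $\cM w=0$ that grow by at most $\e^{O(P)}$ from $B_4$ to $B$. The maximum principle lets us sample them on spheres instead of balls, which is the source of the exponent $d-1$.

\begin{lemma}\label{lem:count}
For every $A\ge1$ there is $C_A$, depending only on $A$ and $B$, with the following property. If $W\subset H^2(B)$ is a finite-dimensional space and
\[
\|w\|_B\le \e^{AP}\|w\|_{B_4},\qquad\|\cM w\|_B\le \e^{-C_AP}\|w\|_B\qquad\forall w\in W,
\]
then $\dim W\le C_AP^{d-1}$.
\end{lemma}

\begin{proof}
Multiplying $(\bb,\xi)$ by $\pm\delta^{-1}$ changes neither $\cM$ nor $P$. We may therefore assume $\delta=1\le\xi\le CP$. We use the solvability theory, maximum principles, Harnack inequalities and interior $W^{2,p}$ estimates of \cite[Chapters 8 and 9]{GT}.

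\emph{Step 1: Exact solutions.} The adjoint of $\xi\cM$ is $\mathcal A y=\nabla\cdot(\xi\nabla y)+\bb\cdot\nabla y$. It has no zeroth order term, so its Dirichlet problem on $B$ is uniquely solvable and $-\mathcal A^{-1}$ preserves positivity. Choose coordinates with $0\le x_1\le C$ on $B$. Then $\mathcal A\,\e^{2Px_1}\ge1$, so $\mathcal A^{-1}$ has norm at most $\e^{CP}$ on $L^\infty(B)$. By duality, the Dirichlet problem for $\xi\cM$ is uniquely solvable, and $-(\xi\cM)^{-1}$ preserves positivity and has norm at most $\e^{CP}$ on $L^1(B)$.

For $z\in H^2(B)\cap H_0^1(B)$, the energy estimate and Nash's inequality give
\[
\|\nabla z\|_B\le CP\|z\|_B+\|\cM z\|_B,\qquad
\|z\|_B\le\epsilon\|\nabla z\|_B+C\epsilon^{-d/2}\|z\|_{L^1(B)}
\]
for all $\epsilon>0$. Taking $\epsilon=c/P$ with $c$ small, we get $\|z\|_B\le \e^{C_2P}\|\cM z\|_B$.

For $w\in W$, let $z\in H^2\cap H^1_0$ solve $\cM z=\cM w$, and put $\hat w=w-z$. If $C_A\ge C_2+A+1$, then $\|z\|_B\le\frac12\|w\|_{B_4}$. So the linear map $w\mapsto\hat w|_{B_4}$ is injective, and
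\begin{equation}\label{eq:what}
\cM\hat w=0,\qquad\|\hat w\|_B\le3\e^{AP}\|\hat w\|_{B_4}.
\end{equation}

\emph{Step 2: Removing the zeroth order term.} Let $\rho=-(\xi\cM)^{-1}\mathbf 1_{B\setminus B_7}$. This is a nonnegative, nonzero supersolution, so it is positive in $B$ by the weak Harnack inequality. In $B_7$ it solves $\cM\rho=0$. If a ball of radius $c/P$ centered in $B_6$ is rescaled to unit size, the coefficients of $\cM$ become bounded independently of $P$. Interior estimates and Harnack's inequality on these balls give
\[
|\nabla\rho|\le CP\rho\ \text{ in }B_6,\qquad\sup_{B_6}|\hat w|\le CP^{d/2}\|\hat w\|_B .
\]
In particular $\sup_{B_6}\rho\le \e^{CP}\inf_{B_6}\rho$.

The functions $f=\hat w/\rho$ on $B_6$ form a space $F$ of dimension $r=\dim W$. They solve an equation $\Delta f+\bm b\cdot\nabla f=0$ with $|\bm b|\le CP$. By the maximum principle,
\[
N_s(f):=\max_{\overline B_s}|f|=\max_{\partial B_s}|f|,\qquad4\le s\le5 .
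\]
These are norms on $F$. By \eqref{eq:what}, $N_5\le \e^{A'P}N_4$, with $A'>0$ depending only on $A$ and $B$.

\emph{Step 3: Comparing volumes.} Let $n=\lceil P\rceil$ and $s_j=4+j/n$ for $0\le j\le n$. Let $K_j\subset F$ be the unit ball of $N_{s_j}$. By the interior gradient estimate, every $f\in K_{j+1}$ satisfies $|\nabla f|\le C_3P$ on $\overline B_{s_j}$.

Put $\eta=\e^{-A'-1}$. Choose $J\le C(P/\eta)^{d-1}$ points that are $\eta/(4C_3P)$-dense in $\partial B_{s_j}$. Divide $[-1,1]^J$ into at most $(5/\eta)^J$ cubes of side at most $\eta/2$. If the values of $f_1,f_2\in K_{j+1}$ at the $J$ points lie in the same cube, then $N_{s_j}(f_1-f_2)\le\eta$. Hence $K_{j+1}$ is covered by at most $(5/\eta)^J$ translates of $\eta K_j$. On the other hand, $K_n\supset \e^{-A'n}K_0$. For Lebesgue measure on $F$ we conclude that
\[
\e^{-A'nr}\le\frac{|K_n|}{|K_0|}\le\big((5/\eta)^J\eta^r\big)^n .
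\]
By the choice of $\eta$, this says $r\le J\log(5/\eta)$. The claim follows for $C_A$ large enough.
\end{proof}

\subsection{The rank bound}

We can now prove the main estimate.

\begin{theorem}\label{thm:upper}
There is $C=C(D,B,\Lambda)$ such that the following holds. For all $\Gamma$ and $\widetilde\Gamma$ as in Section~\ref{sec:setup}, there is a subspace $V\subset L^2(D)$ with $\dim V\le CP^{d-1}$ such that every solution $u$ of \eqref{eq:pde} satisfies
\begin{equation}\label{eq:stab}
\min_{v\in V}\|u(t)-v\|_D\le\frac{\e^{CP}}{\delta}\,
\big\|\cL(u;\widetilde\Gamma)\big\|_{(t-1/P,\,t)\times B},\qquad t>1/P .
\end{equation}
If $\widetilde\Gamma$ fits $u$ on $I\times B$ for some interval $I$, then $u(t)\in V$ for all $t>0$, and so
\begin{equation}\label{eq:rank}
{\rm rank}\,u\le CP^{d-1}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\tau$ be as in Lemma~\ref{lem:cone}, and let $C_4$ be the constant in its exponent. Set $A=C_4+1$, $r=\lfloor C_AP^{d-1}\rfloor+1$, and $\epsilon=\e^{-C_5P}$ with $C_5$ large. We claim that there is no $r$-dimensional space $U$ of regular solutions such that
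\begin{equation}\label{eq:small}
\|\cM u\|_{(0,2\tau)\times B}<\epsilon\|u(2\tau)\|_D\qquad\forall u\in U\setminus\{0\}.
\end{equation}

Suppose there is. Then $\|u(2\tau)\|_D$ is a Hilbert norm on $U$. Let $u_1,\dots,u_r$ be an orthonormal basis. By \eqref{eq:small}, some $t_*\in(\tau,2\tau)$ satisfies $\sum_j\|\cM u_j(t_*)\|_B^2\le r\epsilon^2/\tau$. For $u\in U$ put $w=u(t_*)$. By \eqref{eq:energy}, $\|u(2\tau)\|_D\le C\|w\|_D$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:cone} on $(t_*-\tau,t_*)$ then give
\[
\|\cM w\|_B\le C\epsilon\sqrt{r/\tau}\,\|w\|_D,\qquad
\|w\|_D\le \e^{C_4P}\big(\|w\|_{B_4}+C\epsilon\|w\|_D\big).
\]
For $C_5$ large, the second inequality implies $\|w\|_D\le \e^{AP}\|w\|_{B_4}$, and then the first implies $\|\cM w\|_B\le \e^{-C_AP}\|w\|_B$. Thus $u\mapsto w|_B$ is injective and its range satisfies the hypotheses of Lemma~\ref{lem:count}. This contradicts the choice of $r$ and proves the claim.

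Let $G$ be the closure, in $L^2(D)\oplus L^2((0,2\tau)\times B)$, of the set of pairs $(\epsilon u(2\tau),\cM u)$ with $u$ regular. Let $\Pi_1,\Pi_2$ be the coordinate maps on $G$, so that $\Pi_1^*\Pi_1+\Pi_2^*\Pi_2$ is the identity. Write $G=G_+\oplus G_-$ for the spectral subspaces of $\Pi_1^*\Pi_1$ belonging to $(\frac12,1]$ and $[0,\frac12]$.

Every nonzero $g\in G_+$ has $\|\Pi_2g\|<\|\Pi_1g\|$. On a finite-dimensional space this strict inequality survives a small perturbation of a basis. So $\dim G_+\ge r$ would produce a space $U$ satisfying \eqref{eq:small}. Hence $V:=\Pi_1G_+$ has dimension less than $r$. The decomposition also reduces $\Pi_2^*\Pi_2$, so for $g=g_++g_-$ we have
\[
{\rm dist}(\Pi_1g,V)\le\|\Pi_1g_-\|\le\|\Pi_2g_-\|\le\|\Pi_2g\| .
\]
Apply this to the regular solution $u(t-2\tau+\cdot)$. With \eqref{eq:res} and $2\tau\le1/P$, we get \eqref{eq:stab}.

If the residual vanishes on $I\times B$, it vanishes for all $t>0$ by analyticity. Then $u(t)\in V$ for $t>1/P$, and for all $t>0$ by analyticity again.
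\end{proof}

\begin{remark}
The space $V$ does not depend on $u$. So \eqref{eq:rank} also bounds the joint span of the snapshots of any number of solutions fitted by the same $\widetilde\Gamma$. For $d=1$ the bound does not grow with $P$, in agreement with \cite{CWX}.
\end{remark}

The velocity has a further obstruction. For example, if $u$ does not depend on $x_d$, then a constant can be added to the last component of $\ba$, whatever the rank of $u$.

\begin{definition}
A solution is reducible on an open set $\Omega$ if
\[
u(t,\bx)=\rho(\bx)\,U(t,\bm y(\bx)),\qquad t>0,\ \bx\in\Omega,
\]
for a nowhere vanishing $\rho\in C^1(\Omega)$ and a $C^1$ submersion $\bm y:\Omega\to\mathbb R^{d-1}$. For $d=1$ this means $u=\rho(x)U(t)$.
\end{definition}

\begin{theorem}\label{thm:unique}
Let ${\rm rank}\,u=\infty$, and let $(\widetilde\ba,\widetilde\kappa)$ fit $u$ on $I\times\Omega$. Then $\widetilde\kappa=\kappa$ in $\Omega$. If, in addition, $u$ is reducible on no nonempty open subset of $\Omega$, then $\widetilde\ba=\ba$ in $\Omega$.
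\end{theorem}

\begin{proof}
If $\widetilde\kappa\ne\kappa$ at a point, then $\delta>0$ on a small ball around it, which contradicts \eqref{eq:rank}. So $\bb=\widetilde\ba-\ba$ satisfies $\nabla\cdot(\bb u)=0$ in $\Omega$, for all $t>0$ by analyticity.

Suppose that $\bb$ has no zero on some ball. If $u$ vanishes there for all $t$, it is reducible. Otherwise some $\rho=u(t_0)$ has no zero on a smaller ball. On that ball,
\[
\rho\,\bb\cdot\nabla(u/\rho)=\nabla\cdot(\bb u)-(u/\rho)\nabla\cdot(\bb\rho)=0 .
\]
In $C^1$ flow box coordinates for $\bb$, the quotient $u/\rho$ depends only on $t$ and the $d-1$ transversal coordinates. So $u$ is again reducible on an open set.
\end{proof}

\begin{remark}
If ${\rm rank}\,u<\infty$, the span of the snapshots is a finite-dimensional space that is invariant under the semigroup and contains $u(0)$. Then $u(0)$ is a finite sum of generalized eigenfunctions of the generator. Every other initial state, for instance any $u(0)\notin H^2(D)$, determines $\kappa$ wherever the solution is observed.
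\end{remark}

\section{Construction Methods}\label{sec:methods}

We now show that the order in \eqref{eq:rank} is attained. Where the coefficients are constant, the common solutions of two equations include a $(d-1)$-parameter family of exponentials. The task is to choose the velocity elsewhere, with $C^1$ norm $O(P)$, so that $cP^{d-1}$ of them extend exactly to periodic eigenfunctions with distinct eigenvalues. In this section $P$ is a large parameter, and constants do not depend on it.

\subsection{One-dimensional framework}

For $k>0$ consider
\begin{equation}\label{eq:ode}
f''-(af)'=-P^2k^2f,\qquad a=2Pb(x).
\end{equation}
Define the Pr\"ufer angle of a nonzero solution by $f=R\sin\theta$ and $f'-af=PkR\cos\theta$, with $R>0$. Then
\begin{equation}\label{eq:prufer}
\theta'=P(k+b\sin2\theta).
\end{equation}
Conversely, every solution of \eqref{eq:prufer} is the angle of a solution of \eqref{eq:ode}.

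We use the classical connection formula at a simple turning point. It follows from \cite[Chapter 11, Theorem 3.1]{Olver} and the asymptotics of the Airy functions. Let $q$ range over a compact subset of $C^\infty[1,x_1]$, each member having a simple zero $x_*\in(1,x_1)$ with $q(x)/(x-x_*)>0$. Put
\[
\Psi=\frac\pi4+P\int_1^{x_*}\sqrt{-q}\,dx,\qquad H=\int_{x_*}^{x_1}\sqrt q\,dx .
\]
Then $y''=P^2qy$ has solutions $y_\pm$ for which the vectors $Y_\pm=(y_\pm,y_\pm'/P)$ satisfy, uniformly in $q$,
\begin{equation}\label{eq:wkb}
\begin{aligned}
Y_\pm&=q^{-1/4}\e^{\pm PH}\big[(1,\pm\sqrt q)+O(1/P)\big]&&\text{at }x_1,\\
Y_-&=2|q|^{-1/4}\big[(\sin\Psi,-\sqrt{|q|}\cos\Psi)+O(1/P)\big],\quad Y_+=O(1)&&\text{at }1 .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:phase}
Let $b\in C^\infty[1,x_1]$ satisfy $b(1)=0$ and $b'>0$, and let $k$ range over a compact subset of $(0,b(x_1))$. Uniformly over solutions of \eqref{eq:prufer} with $\theta(x_1)\in[-\pi/4,0]$,
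\[
\theta(1)=-P\int_1^{x_1}(k^2-b^2)_+^{1/2}\,dx+O(1/P)\pmod\pi .
\]
\end{lemma}

\begin{proof}
The function $y=f\exp(-P\int b)$ solves $y''=P^2qy$ with $q=b^2-k^2+b'/P$, and \eqref{eq:wkb} applies for large $P$. The vector $(y,y'/P)$ is parallel to $(\sin\theta,\,b\sin\theta+k\cos\theta)$. At $x_1$, the determinant of $(1,\sqrt q)$ and this vector is
\[
k\cos\theta+(b-\sqrt q)\sin\theta\ge\big(k-b+\sqrt{b^2-k^2}\big)\cos\theta-O(1/P)\ge c>0 .
\]
Hence $y$ is a multiple of $y_-+O(\e^{-2PH})y_+$. At $x=1$ we have $b=0$ and $\sqrt{|q|}=k+O(1/P)$. Therefore $\theta(1)=-\Psi+O(1/P)$ modulo $\pi$.

Since the turning point is simple, $\int(k^2-b^2-\epsilon b')_+^{1/2}dx$ is smooth in $(k,\epsilon)$ near $\epsilon=0$. Its $\epsilon$-derivative at $0$ is $-\frac12\int_0^k(k^2-b^2)^{-1/2}db=-\pi/4$. Taking $\epsilon=1/P$ gives $\Psi=P\int(k^2-b^2)_+^{1/2}dx+O(1/P)$.
\end{proof}

\begin{lemma}\label{lem:1d}
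Let $\omega>0$, and let $\nu$ be smooth near $0$ with $\nu(0)=0<\nu'(0)$. There is $\gamma_0>0$ such that, for every compact interval $J\subset(0,\gamma_0)$, there are an integer $K\ge1$ and constants $C,P_0,\ell_0$ with the following property. For $P\ge P_0$ and $\ell\ge\ell_0$ there is a smooth $4\ell$-periodic function $a$ such that
\begin{enumerate}
\item[(i)] $\|a\|_{C^1}\le CP$, and $a=2\omega P$ on $(\ell/4,3\ell/4)$;
\item[(ii)] for every $\gamma\in J$ with $P\nu(\gamma)\in K\mathbb Z$, the function $\e^{P\gamma x}$ on $(\ell/4,3\ell/4)$ extends to a $4\ell$-periodic solution of \eqref{eq:ode} with $k^2=2\omega\gamma-\gamma^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Near $\gamma=0$, the quantity $E=k^2=2\omega\gamma-\gamma^2$ is a smooth coordinate. Write $\nu(\gamma)=\hat\nu(E)$, so that $\hat\nu(0)=0<\hat\nu'(0)$.

\emph{Step 1: Choosing the profile.} For smooth $\Sigma$ with $\Sigma(0)=0$ let
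\[
X_\Sigma(y)=\frac{2y}\pi\int_0^1\frac{\Sigma'(y^2s)}{\sqrt{1-s}}\,ds .
\]
Integration by parts and Fubini's theorem give Abel's identity
\[
\int_0^k\sqrt{k^2-y^2}\,X_\Sigma'(y)\,dy=\Sigma(k^2).
\]
Choose $y_0\in(0,\omega)$ so small that $X_{\hat\nu}'>0$ on $[0,y_0]$ and $\hat\nu'>0$ on $[0,y_0^2]$. Let $\gamma_0\in(0,\omega)$ correspond to $k=y_0$. Given $J$, take a smooth function $\Sigma_0(E)$ that vanishes near $0$ and equals $\sqrt E$ for the values of $E$ coming from $J$. Put $\Sigma=\pi M\hat\nu-\Sigma_0$, with an integer $M$ so large that $X_\Sigma'>0$ on $[0,y_0]$.

Let $x_1=1+X_\Sigma(y_0)$, and define $b$ on $[1,x_1]$ by $b(1+X_\Sigma(y))=y$. Then
\begin{equation}\label{eq:action}
k+\int_1^{x_1}(k^2-b^2)_+^{1/2}dx=\pi M\nu(\gamma),\qquad\gamma\in J .
\end{equation}
Extend $b$ smoothly to $[1,\infty)$ so that
\begin{gather*}
b\ge y_0\ \text{ on }[x_1,x_1+1],\qquad b=2\omega\ \text{ on }[x_1+1,x_1+2],\\
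b\ge\omega\ \text{ on }[x_1+2,x_1+3],\qquad b=\omega\ \text{ on }[x_1+3,\infty).
\end{gather*}

\emph{Step 2: Approximate matching.} Where $b=\omega$, equation \eqref{eq:prufer} has the constant solutions
\[
\theta_{\rm s}=-\tfrac12\arcsin(k/\omega),\qquad\theta_{\rm f}=-\pi/2-\theta_{\rm s}.
\]
The first gives $f'/f=2\omega P+Pk\cot\theta_{\rm s}=P\gamma$. Fix one of the two types, s or f. For each $\gamma\in J$, let $\theta$ be the solution of \eqref{eq:prufer} that equals the constant of this type on $[x_1+3,\infty)$. We follow it as $x$ decreases.

For $x\ge x_1+1$ we have $\theta'\le0$ at $\theta=\theta_{\rm f}$ and $\theta'>0$ at $\theta=0$. So $\theta$ stays in $[\theta_{\rm f},0]$. On $[x_1+1,x_1+2]$ we have $\theta'\le-Pk$ while $\theta\in[\theta_{\rm f},-\pi/4]$. So for large $P$ the angle enters $[-\pi/4,0]$. It remains there down to $x_1$, because $b>k$. By Lemma~\ref{lem:phase} and \eqref{eq:action},
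\begin{equation}\label{eq:mismatch}
\theta(1)=Pk+O(1/P)\pmod\pi\qquad\text{if }\gamma\in J,\ P\nu(\gamma)\in\mathbb Z .
\end{equation}

Now multiply $b$ by $\zeta(P(x-1))$, where $0\le\zeta\le1$ is smooth, vanishes near $0$, and equals $1$ on $[1,\infty)$. Since $b=O(1/P)$ on $[1,1+1/P]$, the new $b$ is still bounded in $C^1$, and $\theta(1)$ changes by $O(1/P)$. Thus \eqref{eq:mismatch} still holds, with error at most $C_0/P$, say. The constant $C_0$ is fixed before $K$ is chosen.

\emph{Step 3: Exact matching.} Let $k_1<\dots<k_N$ correspond to the $\gamma\in J$ with $P\nu(\gamma)\in K\mathbb Z$. Let $\epsilon_1,\dots,\epsilon_N$ be the corresponding errors in \eqref{eq:mismatch}. With constants independent of $K$,
\begin{equation}\label{eq:gaps}
N\le1+CP/K,\qquad c\le k_n\le C,\qquad P|k_n-k_m|\ge cK|n-m| .
\end{equation}
Fix $0\le\chi\in C_c^\infty(0,1)$ with $\int\chi=1$. For $\bm z\in\mathbb R^N$ define the velocity on $[0,1]$ by
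\[
a(x)=4\chi(x)\sum_{m=1}^Nz_m\sin(2Pk_mx).
\]
Let $\vartheta_n$ solve $\vartheta_n'=Pk_n+\frac a2\sin2\vartheta_n$ with $\vartheta_n(0)=0$, and put $T_n(\bm z)=\vartheta_n(1)-Pk_n$. Since $|\vartheta_n-Pk_nx|\le\frac12\|a\|_{L^1(0,1)}$, we have
\begin{gather*}
|T_n(\bm z)-(G\bm z)_n|\le\tfrac12\|a\|_{L^1(0,1)}^2\le4\,\bm z^\top G\bm z,\\
G_{nm}:=2\int_0^1\chi\sin(2Pk_nx)\sin(2Pk_mx)\,dx,
\end{gather*}
where the second inequality is Cauchy--Schwarz. From $|\int\chi\cos(sx)\,dx|\le Cs^{-2}$ and \eqref{eq:gaps},
\[
\|G-{\rm Id}\|_{\ell^\infty\to\ell^\infty}\le CK^{-2}+CNP^{-2}.
\]
Fix $K$, and then $P_0$, so large that this is at most $1/4$ and $N\le P/(40C_0)$.

Let $r=2C_0/P$. For $|\bm z|_\infty\le r$,
\[
|\bm z-\bm T(\bm z)+\bm\epsilon|_\infty\le r/4+5Nr^2+r/2\le r .
\]
Brouwer's theorem gives such a $\bm z$ with $\bm T(\bm z)=\bm\epsilon$. For this $\bm z$ we have $\|a\|_{C^1[0,1]}\le CNrP\le CP$. Each $\vartheta_n$ now agrees at $x=1$, modulo $\pi$, with the solution from Step~2.

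\emph{Step 4: Reflection.} Carry out Steps 2 and 3 for each of the two types, with a common $K$. We get smooth velocities $a_{\rm s},a_{\rm f}$ on $[0,\infty)$ that vanish near $0$ and equal $2\omega P$ beyond $x_1+3$. For each $k_n$ we also get angles $\Theta_{\rm s},\Theta_{\rm f}$ that lie in $\pi\mathbb Z$ at $0$ and equal $\theta_{\rm s},\theta_{\rm f}$ beyond $x_1+3$. For $\ell\ge\ell_0:=4(x_1+3)$ set
\[
(a,\theta)(x)=\begin{cases}
\big(a_{\rm s}(x),\ \Theta_{\rm s}(x)\big),&0\le x\le\ell/2,\\
\big(a_{\rm f}(\ell-x),\ -\frac\pi2-\Theta_{\rm f}(\ell-x)\big),&\ell/2\le x\le\ell .
\end{cases}
\]
Both pieces solve \eqref{eq:prufer}, and $(a,\theta)=(2\omega P,\theta_{\rm s})$ on $(\ell/4,3\ell/4)$. The corresponding solution $f$ of \eqref{eq:ode} can be normalized to equal $\e^{P\gamma x}$ there. It satisfies $f(0)=0$ and $f'(\ell)=0$. Extend $a$ oddly across $0$ and $\ell$. Extend $f$ oddly across $0$ and evenly across $\ell$. These reflections preserve \eqref{eq:ode} and give smooth $4\ell$-periodic functions.
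\end{proof}

\subsection{Application to the advection-diffusion equation}

We take products of the eigenfunctions just constructed.

\begin{theorem}\label{thm:lower}
Let $d\ge2$. There are a flat torus $D$, an open cube $\Omega\subset D$ and constants $c,C>0$ such that the following holds for every large integer $P$. There are a smooth velocity $\ba$, constant on $\Omega$, a constant vector $\bb$, and a smooth solution $u$ of \eqref{eq:pde} with $\kappa\equiv1$, such that
\begin{enumerate}
\item[(i)] $\|\ba\|_{C^1(D)}+|\bb|\le CP$;
\item[(ii)] for every $s>-1$, the pair $(\ba+s\bb,\,1+s)$ fits $u$ on $(0,\infty)\times\Omega$;
\item[(iii)] $u$ has separation rank at least $cP^{d-1}$ on $I\times B$, for every interval $I$ and every ball $B\subset\Omega$.
\end{enumerate}
Hence the order $P^{d-1}$ in Theorem~\ref{thm:upper} is optimal, even for $\kappa\equiv1$ and $\widetilde\kappa\equiv2$.
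\end{theorem}

\begin{proof}
Let $\omega_i=\pi^i$ for $1\le i\le d$, and let
\[
\nu_1(\gamma)=2\gamma+\gamma^2,\qquad\nu_i(\gamma)=2\gamma-\gamma^2\quad(i\ge2).
\]
Apply Lemma~\ref{lem:1d} to each $(\omega_i,\nu_i)$ with $J=[\eta/3,2d\eta]$. Here $\eta>0$ is so small that $2d\eta$ is less than $1$ and than each $\gamma_0$. Take a common $\ell$, and let $K$ be a common multiple of the $d$ integers. Call the resulting velocities $a_i$ and the periodic solutions $f_{i,\gamma}$. Set
\begin{gather*}
D=(\mathbb R/4\ell\mathbb Z)^d,\qquad\Omega=(\ell/4,3\ell/4)^d,\\
\ba=(a_1(x_1),\dots,a_d(x_d)),\qquad\bb=2P(-1,1,\dots,1).
\end{gather*}
Then (i) holds.

Choose integers $n_2,\dots,n_d\in[\eta P/K,2\eta P/K]$ freely, and put $n_1=n_2+\dots+n_d$. On $[0,1]$ each $\nu_i$ is increasing and $\gamma\le\nu_i(\gamma)\le3\gamma$, so $\nu_i(J)\supset[\eta,2d\eta]$. Hence there are unique $\gamma_i\in J$ with $P\nu_i(\gamma_i)=Kn_i$. This gives a set $\mathcal G$ of at least $cP^{d-1}$ vectors $\bm\gamma$, all with algebraic coordinates. The function
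\[
u(t,\bx)=\sum_{\bm\gamma\in\mathcal G}\e^{-\lambda(\bm\gamma)t}\prod_{i=1}^df_{i,\gamma_i}(x_i),
\qquad\lambda(\bm\gamma)=P^2\sum_{i=1}^d\big(2\pi^i\gamma_i-\gamma_i^2\big),
\]
solves \eqref{eq:pde} with $\kappa\equiv1$. On $\Omega$ each product equals $\e^{P\bm\gamma\cdot\bx}$, and
\[
(\Delta-\bb\cdot\nabla)\,\e^{P\bm\gamma\cdot\bx}
=P^2\Big(\nu_1(\gamma_1)-\sum_{i\ge2}\nu_i(\gamma_i)\Big)\e^{P\bm\gamma\cdot\bx}=0 .
\]
This proves (ii).

Since $\pi$ is transcendental, $\lambda(\bm\gamma)=\lambda(\bm\gamma')$ forces $\bm\gamma=\bm\gamma'$. So the functions $\e^{-\lambda(\bm\gamma)t}$ are linearly independent on $I$. The functions $\e^{P\bm\gamma\cdot\bx}$ are linearly independent on $B$. The rank on $I\times B$ is therefore the cardinality of $\mathcal G$, which proves (iii). Finally, for $s=1$ we have $\delta=1$, and the number \eqref{eq:P} lies between $2P$ and $CP$.
\end{proof}

\section{Examples}\label{sec:examples}

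Two explicit examples show how the case $d\ge2$ differs from the one-dimensional theory.

\subsection{Example 1: No boundary condition}

The criterion of \cite{CWX} is local and uses no boundary condition. For $d\ge2$, consider
\[
u(t,\bx)={\rm Re}\,\exp\big((x_1-t+{\rm i}x_2)^2\big).
\]
This function is harmonic in $\bx$ and satisfies $u_t+u_{x_1}=0$. So it solves the equation with $\ba=(1,0,\dots,0)$ and every constant $\kappa$. On $\{x_2=0\}$ its snapshots are the linearly independent functions $\exp((x_1-t)^2)$. By analyticity, its rank is infinite on every open cylinder. Thus no local rank criterion exists, and the boundary condition in Theorems~\ref{thm:upper} and~\ref{thm:unique} cannot be dropped.

\subsection{Example 2: Data on the whole torus}

No fixed number replaces two even if the solution is observed everywhere. Let $D=(\mathbb R/2\pi\mathbb Z)^d$ with $d\ge2$. Let $\kappa\equiv1$, and let $\ba$ be constant with rationally independent components. For $n=5^m$ put
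\[
u(t,\bx)=\sum_{\bm k\in\mathbb Z^d,\ |\bm k|^2=n}\e^{-(n+{\rm i}\bm k\cdot\ba)t}\,\e^{{\rm i}\bm k\cdot\bx}.
\]
This is a real solution. The time exponents are distinct, so its rank is the number of terms, which is at least $4(m+1)$. Take one of the vectors $\bm k$ in the sum, and set $\xi=\frac12\cos(\bm k\cdot\bx)$ and $\bb=\nabla\xi$. Then
\[
\nabla\cdot(\bb u-\xi\nabla u)=u\Delta\xi-\xi\Delta u=0 .
\]
So $(\ba+\bb,1+\xi)$ fits $u$ on all of $D$, while the rank tends to infinity with $m$.

\section{Conclusion}\label{sec:conclusions}

In $d$ dimensions, the two terms of a weakly separable solution are replaced by a number of terms of order $P^{d-1}$. Under periodic or Dirichlet conditions, a solution that hides the diffusivity on a ball has at most this many terms, and a small residual forces the solution to be close to a space of this dimension. The order is attained on a torus, with data on a fixed cube. We have not shown that it is attained when the competing equation must hold on the whole domain, nor that the factor $\e^{CP}$ in \eqref{eq:stab} is optimal. The proofs use that the flux is linear and the diffusivity is scalar.

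\end{document}
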